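\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}
\newcommand{\app}{\refstepcounter{section}\section*{Appendix \thesection}}

\title{Coupled mean-field FBSDEs with regime switching beyond domination-monotonicity, and mixed Stackelberg-zero-sum games}
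\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by a Stackelberg game with two zero-sum followers, we study a pair of fully coupled nonlinear conditional mean-field forward-backward stochastic differential equations with regime switching. Huang, Li, Xu and Zheng solved this system for Lipschitz coefficients, assuming domination-monotonicity of each equation and of their coupling. For continuous coefficients of linear growth that obey a weak one-sided bound, we prove unique solvability whenever the first equation, regarded as a system driven by the second unknown, is dissipative and controllable in a sense specified below. For Lipschitz systems generated by a convex-concave Hamiltonian, these two conditions are necessary and sufficient for well-posedness. In particular, the earlier theorem remains true without the domination and monotonicity conditions placed separately on the second equation. When the followers' linear-quadratic problem is well-posed, we characterize the unique equilibrium for a leader with a convex control constraint and a convex $C^1$ state cost whose gradient grows at most linearly. Under further Markov, Lipschitz and convexity assumptions we obtain a nonlinear feedback representation. All three controls may enter the diffusion.
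\end{abstract}

\section{Introduction}

\subsection{Motivation}
Huang, Li, Xu and Zheng \cite{HLXZ} model the allocation of a fixed green fund as a game with three players. Two firms play a zero-sum game over the gap between their subsidy shares. A government moves first and tries to keep that gap small, while a Markov chain describes the state of the market. The equilibrium is determined by two coupled conditional mean-field forward-backward stochastic differential equations (CMF-FBSDEs). The first describes the reaction of the firms, and the second is the adjoint equation of the government.

Their solvability theorem \cite[Theorem 2.1]{HLXZ} leaves out several natural situations. If the government's intervention is bounded, the cross domination-monotonicity conditions fail. If a large gap is penalized by a power between $1$ and $2$, the adjoint equation is not Lipschitz. If the maximizing firm is the more effective one, the first equation is not monotone. This paper gives a solvability criterion that can handle all three, and shows that it is exact for Lipschitz systems with a convex-concave Hamiltonian.

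\subsection{Notations and problem formulation}
\subsubsection{Notations}
Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set $\mathcal M$, with a deterministic initial state and compensated jump martingales $M_{ij}$. Their augmented filtration is $\mathbb F=(\cF_t)_{t\le T}$. We write $\tilde z\bullet dM=\sum_{i\ne j}\tilde z_{ij}dM_{ij}$ and use the standard martingale representation with respect to $(W,M)$. Put $\widehat h(t)=\E[h(t)|\cF^\alpha_t]$. Since $\alpha$ has no fixed jump time, $\cF^\alpha_{t-}$ would give the same result.

For a pair of matrices $(A,\bar A)$ we write $\mathbf Ax=Ax+\bar A\widehat x$ and $\mathbf A^*y=A^\top y+\bar A^\top\widehat y$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ denote $L^2$ norms and inner products, and $K$ is a generic constant. For two arguments $\theta,\theta'$ and a map $N$, set $\Delta\theta=\theta-\theta'$ and $\Delta N=N(\theta)-N(\theta')$.

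\subsubsection{Problem formulation}
The state takes values in $\R^n$ and satisfies
\begin{equation}\label{state}
dx=[\mathbf Ax+B_Lu_L+B_Fu_F+b]dt+[\mathbf Cx+D_Lu_L+D_Fu_F+\sigma]dW,\qquad x(0)=x_0.
\end{equation}
The processes $b,\sigma$ and all controls belong to $L^2_{\mathbb F}$. The followers choose $u_F=(u_{F,1},u_{F,2})$ with values in $\R^{m_1+m_2}$. The leader chooses $u_L$ with values in a nonempty closed convex set $U\subset\R^{m_0}$. The cost functionals are
\begin{align*}
J_F&=\frac12\E\Big\{\int_0^T\big[x^\top\mathbf Q_Fx+u_F^\top R_Fu_F\big]dt+x(T)^\top\mathbf G_Fx(T)\Big\},\\
J_L&=\frac12\E\Big\{\int_0^T\big[x^\top\mathbf Q_Lx+u_L^\top R_Lu_L\big]dt+x(T)^\top\mathbf G_Lx(T)\Big\}+\ell,\\
\ell&=\E\Big\{\int_0^T\ell_0(t,\alpha_{t-},x,\widehat x)dt+\ell_T(\alpha_T,x(T),\widehat x(T))\Big\}.
\end{align*}
All matrices are bounded measurable functions of $(t,\alpha_{t-})$, or of $\alpha_T$ for terminal weights. The weights are symmetric, $R_F$ has a bounded inverse, and $R_L$ is uniformly positive definite. The functions $\ell_0,\ell_T$ are measurable, and convex and $C^1$ in their last two arguments $(x,\bar x)$. Uniformly in $t$, they are bounded at the origin and their gradients grow at most linearly.

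Follower 1 minimizes $J_F$ and Follower 2 maximizes it. A \emph{Stackelberg equilibrium} minimizes $J_L$ among all pairs $(u_L,u_F)$ such that $u_F$ is an open-loop saddle point for $u_L$. When each $u_L$ has exactly one saddle point, this is the definition in \cite{HLXZ}. Otherwise it is the usual optimistic convention. The model of \cite{HLXZ} is the case $n=1$, $U=\R^{m_0}$, $\ell=0$.

\subsection{Literature review and contributions of this paper}
Hu and Peng \cite{HP} and Peng and Wu \cite{PW} solved fully coupled FBSDEs on arbitrary horizons by monotonicity and continuation. Yong \cite{Yong} studied the stochastic linear-quadratic (LQ) Stackelberg game, in which the leader controls an FBSDE. For such games Li and Yu \cite{LY} introduced a self-similar domination-monotonicity structure. Yu \cite{Yu} developed the one-level theory. Tian and Yu \cite{TY} treated multi-level mean-field systems, and McKean--Vlasov systems were considered in \cite{MV}. Wu \cite{Wu} used nonlinear domination-monotonicity conditions for Lipschitz systems arising from constrained control. The closest result to ours is \cite[Theorem 2.1]{HLXZ}, which carries the two-level structure of \cite{LY} over to conditional means and regime switching.

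On the game side, Sun \cite{Sun} analyzed zero-sum LQ games under uniform convexity-concavity, and Wu, Li and Zhang \cite{WLZ} added regime switching. Constrained Stackelberg games and their projected Hamiltonian systems appear in Zhang and Zhang \cite{ZZ} and in Feng, Hu and Huang \cite{FHH}.

The contributions of this paper are the following.
\begin{itemize}
\item Under continuity and a weak one-sided bound, we derive unique solvability from dissipativity and controllability of the first equation (Theorem \ref{main}). The system need not be monotone, and neither equation has to be uniquely solvable by itself. For Lipschitz systems whose two couplings are dominated, and hence for Lipschitz systems with a convex-concave Hamiltonian, the criterion is necessary and sufficient for well-posedness (Theorem \ref{nec}).
\item We show that \cite[Theorem 2.1]{HLXZ} holds without its separate domination and monotonicity conditions on the second equation. For square-integrable data, existence and uniqueness persist when the coefficients of that equation are only continuous with linear growth (Corollary \ref{source}). For a Lipschitz hierarchy of $2^r$ equations, conditions on $r+1$ nested subsystems suffice (Corollary \ref{levels}).
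\item Under a surjectivity condition and a coercivity condition, we solve the leader's Hamiltonian system in any state dimension (Theorem \ref{game}). Both conditions are necessary in the unconstrained LQ case with nonnegative leader weights. Under additional Markov, Lipschitz and convexity assumptions, we represent the equilibrium in feedback form (Theorem \ref{feedback}). Unlike \cite[Theorem 3.4]{HLXZ}, this allows a constrained leader and controlled diffusion, although the feedback maps are not explicit.
\end{itemize}

Our two conditions are nonlinear analogues of the coercivity and inf-sup conditions of Brezzi \cite{Brezzi}. The proof uses Minty's theorem \cite{Minty}, a uniform boundedness argument in the manner of Brezis and Haraux \cite{BH}, and a convergence argument of Crandall and Pazy \cite{CP}. The feedback representation uses a result of Cavagnari, Savar\'e and Sodini \cite{CSS}.

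Section \ref{S2} treats the CMF-FBSDEs and Section \ref{S3} the game. Section \ref{S4} returns to green finance, and Section \ref{S5} concludes. Proofs are collected in the appendices.

\section{Unique solvability of CMF-FBSDEs with regime switching}\label{S2}
For $j=1,2$, consider
\begin{equation}\label{fb}
\left\{\begin{aligned}
dx_j&=b_j(t,\Theta,\widehat\Theta,\alpha_{t-})dt+\sigma_j(t,\Theta,\widehat\Theta,\alpha_{t-})dW,\\
dy_j&=g_j(t,\Theta,\widehat\Theta,\alpha_{t-})dt+z_jdW+\tilde z_j\bullet dM,\\
x_j(0)&=\Psi_j(\mathbf y(0)),\qquad y_j(T)=\Phi_j(\mathbf x(T),\widehat{\mathbf x}(T),\alpha_T).
\end{aligned}\right.
\end{equation}
Here $\Theta=(x_1,y_1,z_1,x_2,y_2,z_2)\in\R^{6n}$, $\mathbf x=(x_1,x_2)$ and $\mathbf y=(y_1,y_2)$. The maps $\Psi_j$ are deterministic, $\Phi_j$ are $\cF_T$-measurable, and $\Gamma_j=(g_j,b_j,\sigma_j)$ are progressively measurable. Each $(x_j,y_j,z_j,\tilde z_j)$ is required to have finite norm
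\[
\|(x,y,z,\tilde z)\|_{\mathcal S}^2=\E\Big[\sup_t|x|^2+\sup_t|y|^2+\int_0^T|z|^2dt+\sum_{i\neq k}\int_0^T|\tilde z_{ik}|^2d[M_{ik}]\Big].
\]

We first put \eqref{fb} in operator form. Let $\cH=\R^n\times L^2_{\cF_T}(\Omega;\R^n)\times L^2_{\mathbb F}(0,T;\R^{3n})$. For $w=(a,\xi,\varphi,\eta,\gamma)\in\cH$, solve
\[
dx=\eta\,dt+\gamma\,dW,\quad x(0)=a;\qquad dy=\varphi\,dt+z\,dW+\tilde z\bullet dM,\quad y(T)=-\xi,
\]
and set $\cK w=(y(0),x(T),x,y,z)$. The operator $\cK$ on $\cH$ is injective, and its norm is bounded in terms of $T$. It\^o's formula for $x^\top y$ gives $\ip{w}{\cK w}=0$, so $\cK^*=-\cK$. In particular $\cV=\cK\cH$ is dense in $\cH$. Put $\partial=\cK^{-1}$ and $\|\theta\|_\cV=\|\partial\theta\|$.

Let $\cH_*\supset\cH$ be the Banach space in which $\varphi$ and $\eta$ are normed by $(\E(\int_0^T|\cdot|dt)^2)^{1/2}$. By Doob's inequality, $\cK$ extends to $\cH_*$ with $\|\cK w\|_{\mathcal S}\le K\|w\|_*$.

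For $\theta=(\theta_1,\theta_2)\in\cH^2$ define
\[
N_j(\theta)=(-\Psi_j,\Phi_j,-\Gamma_j),
\]
where the first two entries of each $\theta_k$ are substituted for $y_k(0)$ and $x_k(T)$. Put
\[
F_j(\theta)=\partial\theta_j+N_j(\theta),\qquad
\cD(\theta,\theta')=\ip{\Delta N_1}{\Delta\theta_2}+\ip{\Delta N_2}{\Delta\theta_1}.
\]
Then \eqref{fb} reads $F(\theta)=0$, and $F(\theta)=f$ is the same system with additive perturbations of its data. We call \eqref{fb} \emph{well-posed} if $F:\cV^2\to\cH^2$ is a bijection with a Lipschitz inverse.

\medskip\noindent\textbf{Assumption (C1)} The map $N:\cH^2\to\cH^2$ is continuous. For each $\eps>0$ there is $\lambda_\eps\ge0$ such that $\cD\ge-\lambda_\eps\|\Delta\theta_1\|^2-\eps\|\Delta\theta_2\|^2$.

\medskip\noindent\textbf{Assumption (C2)} (dissipativity) There are $\delta,\kappa>0$ such that, for all $\theta,\theta'\in\cV\times\cH$,
\[
\cD(\theta,\theta')\ge\delta\|\Delta\theta_1\|_\cV^2-\kappa\|\Delta F_1\|^2.
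\]

\noindent\textbf{Assumption (C3)} (controllability) There is $K_0>0$ such that, for every $\theta\in\cV\times\cH$ and $v\in\cH$, some $\theta'\in\cV\times\cH$ satisfies
\[
F_1(\theta')=F_1(\theta)+v,\qquad \|\Delta\theta_1\|_\cV+\|\Delta\theta_2\|\le K_0\|v\|.
\]

The map $N$ is continuous if the coefficients are continuous and of linear growth, with a square-integrable free term. The inequality in (C1) holds if $\cD\ge0$. It also holds if $N$ is Lipschitz and each $N_1(\theta_1,\cdot)$ is monotone, because then $\cD\ge-K\|\Delta\theta_1\|\|\Delta\theta\|$. In (C2) and (C3), $\theta_2$ is an arbitrary input, and the second equation enters only through $\cD$.

\begin{Theorem}\label{main}
Let (C1) and (C2) hold.
\begin{enumerate}
\item[(i)] The equation $F(\theta)=f$ has a solution for every $f\in\cH^2$ if and only if $F_1:\cV\times\cH\to\cH$ is onto. The component $\theta_1$ of a solution is unique.
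\item[(ii)] Under (C3), $F:\cV^2\to\cH^2$ is a bijection with a continuous inverse. In particular, \eqref{fb} has a unique solution.
\item[(iii)] If (C3) holds and $N_2$ is Lipschitz, then \eqref{fb} is well-posed. The constant depends only on $T,\delta,\kappa,K_0$ and the Lipschitz constant of $N_2$.
\item[(iv)] If (C3) holds and $N$ is Lipschitz, then $F(\theta)=f$ is uniquely solvable for every $f\in\cH_*^2$, and $\|\Delta\theta_1\|_{\mathcal S}+\|\Delta\theta_2\|_{\mathcal S}\le K\|\Delta f\|_*$.
\end{enumerate}
\end{Theorem}
\emph{Proof:} See Appendix A. \done

\begin{Theorem}\label{nec}
Let $N$ be Lipschitz, and suppose that for some $c>0$ and all $\theta,\theta'\in\cH^2$,
\begin{equation}\label{two}
\cD(\theta,\theta')\ge c\|N_1(\theta)-N_1(\theta_1,\theta_2')\|^2+c\|N_2(\theta_1,\theta_2')-N_2(\theta')\|^2.
\end{equation}
Then \eqref{fb} is well-posed if and only if (C2) and (C3) hold. Inequality \eqref{two} is automatic for a Lipschitz map $N=(-\nabla_2\mathbb H,\nabla_1\mathbb H)$, where $\mathbb H:\cH^2\to\R$ is convex in $\theta_1$ and concave in $\theta_2$.
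\end{Theorem}
\emph{Proof:} See Appendix B. \done

\medskip
The next theorem is a convenient way to verify (C1)--(C3).

\begin{Theorem}\label{one}
Let $N$ be continuous, and assume:
\begin{enumerate}
\item[(a)] for each $\theta_2\in\cH$, the map $F_1(\cdot,\theta_2):\cV\to\cH$ is a bijection whose inverse has a Lipschitz constant $K_1$ independent of $\theta_2$;
\item[(b)] $\cD(\theta,\theta')\ge c\|N_1(\theta)-N_1(\theta_1,\theta_2')\|^2$ for some $c>0$ and all $\theta,\theta'\in\cH^2$.
\end{enumerate}
Then (C1)--(C3) hold with $\delta=c/(2K_1^2)$, $\kappa=c$ and $K_0=K_1$.
\end{Theorem}

\begin{Corollary}\label{source}
Theorem 2.1 of \cite{HLXZ}, including its stability estimate in the norm $\|\cdot\|_{\mathcal S}$, remains true after deleting its condition (2.5) and the case $j=2$ of its condition (2.2). If the free terms are square integrable, existence and uniqueness also hold when $(\Psi_2,\Phi_2,\Gamma_2)$ are merely continuous with linear growth.
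\end{Corollary}

\begin{Corollary}\label{levels}
Consider $2^r$ equations $\partial\theta_j+N_j(\theta)=0$ with $N$ Lipschitz. Suppose that the first satisfies (a), uniformly in all other unknowns. Suppose also that, for some $c>0$ and each $l=1,2,4,\dots,2^{r-1}$,
\[
\sum_{j=1}^{2l}\ip{\Delta N_j}{\Delta\theta_{2l+1-j}}\ge c\sum_{j=1}^l\big\|N_j(\theta)-N_j(\theta_1,\dots,\theta_l,\theta'_{l+1},\dots,\theta'_{2^r})\big\|^2
\]
whenever $\theta_j=\theta_j'$ for $j>2l$. Then the system is well-posed.
\end{Corollary}
\emph{Proofs:} See Appendix C. \done

\medskip
Iterating the two-level hypotheses of \cite{HLXZ} would impose conditions on both halves at every level, hence on $2^{r+1}-1$ subsystems. Corollary \ref{levels} uses $r+1$.

\begin{Remark}\rm
One cannot replace (C2), or (b), by $\cD\ge0$. Take $n=2$ and $T=\pi/2$, and let $J$ be the rotation by a right angle. Put $b_1=Jy_2$ and $g_2=Jx_1$, with all other coefficients zero. Then $\cD=0$, and (a), (C1) and (C3) hold. Yet $x_1=(\sin t)Je$ and $y_2=(\cos t)e$, with the other components zero, solve \eqref{fb} for every $e\in\R^2$.
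\end{Remark}

\section{Mixed Stackelberg-zero-sum game with regime switching}\label{S3}

\subsection{Optimal strategies for the two followers}
For $\theta=(y_0,x_T,x,y,z)\in\cH$ and $k\in\{F,L\}$, define
\begin{gather*}
\cA\theta=(0,0,\mathbf A^*y+\mathbf C^*z,-\mathbf Ax,-\mathbf Cx),\qquad
\cQ_k\theta=(0,\mathbf G_kx_T,\mathbf Q_kx,0,0),\\
\cB_ku=(0,0,0,B_ku,D_ku),\qquad f_0=(x_0,0,0,b,\sigma),\\
\cP=\cQ_F+\cB_FR_F^{-1}\cB_F^*,\qquad \cT=\partial+\cA+\cP.
\end{gather*}
Thus $\cB_k^*\theta=B_k^\top y+D_k^\top z$. The operator $\cA$ is skew-adjoint, while $\cQ_k$ and $\cP$ are self-adjoint.

\medskip\noindent\textbf{Assumption (S1)} $J_F$ is convex in $u_{F,1}$ and concave in $u_{F,2}$.

\medskip
Because $J_F$ is quadratic, no saddle point exists unless (S1) holds. The following lemma restates familiar facts in our notation; compare \cite{HLXZ,Sun,WLZ}.

\begin{Lemma}\label{foll}
Under (S1), the saddle points for $u_L$ are exactly the controls $u_F=-R_F^{-1}\cB_F^*\zeta$, where $\zeta\in\cV$ solves $\cT\zeta=f_0+\cB_Lu_L$. Moreover, $\cT:\cV\to\cH$ is bijective in each of the following cases:
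\begin{enumerate}
\item[(I)] $J_F$ is uniformly convex in $u_{F,1}$ and uniformly concave in $u_{F,2}$;
\item[(II)] $\cQ_F\ge0$ and $\cB_FR_F^{-1}\cB_F^*\ge0$.
\end{enumerate}
\end{Lemma}
\emph{Proof:} See Appendix D. \done

\subsection{Optimal strategy for the leader}
Let $\Pi(v)$ be the minimizer of $\frac12u^\top R_Lu+v^\top u$ over $u\in U$, and put
\begin{equation}\label{ctrl}
u_L^*=\Pi(B_L^\top y_2+D_L^\top z_2),\qquad u_F^*=-R_F^{-1}(B_F^\top y_1+D_F^\top z_1).
\end{equation}
Viewed as a function on $\cH$, the convex functional $\ell$ has the continuous gradient
\[
\nabla\ell=\big(0,\ \partial_x\ell_T+\widehat{\partial_{\bar x}\ell_T},\ \partial_x\ell_0+\widehat{\partial_{\bar x}\ell_0},\ 0,\ 0\big).
\]
The leader's Hamiltonian system is the following instance of $F(\theta)=0$:
\begin{equation}\label{ham}
\left\{\begin{aligned}
&(\partial+\cA+\cP)\theta_1-\cB_L\Pi(\cB_L^*\theta_2)-f_0=0,\\
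&(\partial+\cA-\cP)\theta_2+\cQ_L\theta_1+\nabla\ell(\theta_1)=0.
\end{aligned}\right.
\end{equation}
Theorems \ref{main}--\ref{one} use only the operator $N$, so the conditional expectations in $\nabla\ell$ are allowed. In the setting of \cite{HLXZ}, \eqref{ham} is their Hamiltonian system.

For $\zeta\in\cV$ and unconstrained $u\in L^2_{\mathbb F}(0,T;\R^{m_0})$, let
\[
\cE(\zeta,u)=\cT\zeta-\cB_Lu,\qquad \Upsilon(\zeta,u)=\ip{\cQ_L\zeta}{\zeta}+\ip{R_Lu}{u}.
\]

\noindent\textbf{Assumption (S2)} Either $\cT$ is bijective, or $U=\R^{m_0}$ and $\cE$ is onto $\cH$.

\medskip\noindent\textbf{Assumption (S3)} For some $\delta_0>0$, $\Upsilon(\zeta,u)\ge\delta_0(\|\zeta\|_\cV^2+\|u\|^2)$ whenever $\cE(\zeta,u)=0$.

\begin{Lemma}\label{check}
Assumptions (S2) and (S3) hold if $\cT$ is bijective and $\cQ_L\ge0$. They also hold, without any sign condition on the followers' weights, if
\begin{enumerate}
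\item[(III)] $U=\R^{m_0}$, $B_F=B_L\Xi$ and $D_F=D_L\Xi$ for a bounded matrix function $\Xi$, and $\|\cQ_F\zeta\|^2\le K\ip{\cQ_L\zeta}{\zeta}$ for some $K>0$ and all $\zeta\in\cH$.
\end{enumerate}
\end{Lemma}

\begin{Theorem}\label{game}
Under (S2) and (S3), system \eqref{ham} has a unique solution, and the same is true with any right-hand side in $\cH^2$. If (S1) also holds, then \eqref{ctrl} is the unique Stackelberg equilibrium.

Conversely, let $U=\R^{m_0}$, $\ell=0$ and $\cQ_L\ge0$. If \eqref{ham} is uniquely solvable for every right-hand side in $\cH^2$, then (S2) and (S3) hold.
\end{Theorem}
\emph{Proofs:} See Appendix D. \done

\begin{Remark}\rm
Theorem \ref{game} contains \cite[Theorem 3.3]{HLXZ}, with the inverses there understood to be bounded. Their assumption (F1) implies (S1), and their (L1) gives $\cQ_L\ge0$. Under their (F3), the rows $B_F$ and $D_F$ are linearly dependent. The $2\times2$ matrix defining $\cB_FR_F^{-1}\cB_F^*$ then has rank at most one and a nonnegative diagonal, so (II) holds. Their assumption (L2) is not needed.
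\end{Remark}

\begin{Remark}\rm
Take $n=1$, $T=\pi/2$, $U=\R$, $B_L=R_L=Q_L=Q_F=1$, $B_F=(0,1)$ and $R_F=\mathrm{diag}(1,-1)$, with all other coefficients zero. The drifts of $(x_1,y_1,x_2,y_2)$ in \eqref{ham} are
\[
(y_1-y_2,\ -x_1,\ -y_2,\ x_2-x_1).
\]
With the other unknown frozen, the first equation has the homogeneous solution $(\sin t,\cos t)$, and the second has $(-\sin t,\cos t)$. Thus neither is uniquely solvable. Nevertheless (III) holds, so the coupled system is well-posed. Wirtinger's inequality gives (S1).
\end{Remark}

We turn to the feedback form. Put $X=(x_1,x_2)$, $Y=(y_1,y_2)$ and $Z=(z_1,z_2)$, and let $\mu_t$ be the conditional law of $X(t)$ given $\cF_t^\alpha$. Let $\mathbb X$ be the set of pairs $(a,\mu)$, where $\mu$ is a law on $\R^{2n}$ with finite second moment and $a\in\operatorname{supp}\mu$. Laws carry the Wasserstein distance $\mathcal W_2$.

\begin{Theorem}\label{feedback}
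Assume (S1), one of (I) and (II), and $\cQ_L\ge0$. Let the gradients of $\ell_0,\ell_T$ be uniformly Lipschitz, and let $b,\sigma$ be bounded functions of $(t,\alpha_{t-})$. Then for $t\in(0,T)$ and $i\in\mathcal M$ there are Borel maps $\mathcal Y(t,i,\cdot),\mathcal Z(t,i,\cdot):\mathbb X\to\R^{2n}$, independent of $x_0$, such that
\begin{equation}\label{field}
Y(t)=\mathcal Y(t,\alpha_t,X(t),\mu_t),\qquad Z(t)=\mathcal Z(t,\alpha_t,X(t),\mu_t)\qquad\text{a.s., for a.e. }t.
\end{equation}
The map $\mathcal Y(t,i,\cdot)$ is continuous, and it is Lipschitz in $a$ uniformly in $(t,i,\mu)$. Substituting \eqref{field} into \eqref{ctrl} gives the equilibrium in feedback form.
\end{Theorem}
\emph{Proof:} See Appendix E. \done

\section{Green finance problem}\label{S4}
Consider the data of \cite[Section 4]{HLXZ}, where $T=1$ and the diffusion is uncontrolled. In both regimes,
\begin{gather*}
0\le A\le0.5,\quad 0\le\bar A\le0.4,\quad |C|\le0.5,\quad |B_{F,2}|\le0.2,\\
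0\le Q_F\le0.2,\quad R_{F,1}\ge3.4,\quad R_{F,2}\le-3.4.
\end{gather*}
The coefficients $\bar C$ and $\bar Q_F$ and the terminal weights vanish, and $\cQ_L\ge0$. The state started at zero and driven only by $u_{F,2}$ satisfies $\frac d{dt}\E x^2\le3.05\,\E x^2+0.04\,\E u_{F,2}^2$. Hence
\[
\E\int_0^1Q_Fx^2dt\le0.008e^{3.05}\|u_{F,2}\|^2\le0.2\|u_{F,2}\|^2,
\]
and (I) holds.

Now restrict the government to $U=[-\bar u,\bar u]$, where $\bar u>0$. Add the penalty $\ell_0=(|x|-x_{\max})_+^\beta$, with $x_{\max}\ge0$ and $1<\beta\le2$. By Theorem \ref{game} the equilibrium is unique, and
\[
u_L^*=\max\{-\bar u,\min\{\bar u,-R_L^{-1}B_Ly_2\}\}.
\]
For $\beta=2$, Theorem \ref{feedback} makes this a feedback of $(t,\alpha_t,X(t),\mu_t)$ that is Lipschitz in $X(t)$.

The theorem of \cite{HLXZ} does not apply here, even for $\beta=2$. Take $\Delta\theta_1=0$ and $\Delta\theta_2=s\eta$, and let $s\to\infty$. Since $U$ is bounded, $\cD=O(s)$. The quadratic lower bound in their condition (2.6) must therefore vanish. Their condition (2.3) would then make the first equation independent of $\theta_2$, which it is not.

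\section{Conclusion and outlook}\label{S5}
Under (C1), dissipativity and controllability of the first equation give unique solvability of the pair \eqref{fb}. They characterize well-posedness for Lipschitz systems satisfying \eqref{two}. We have not proved necessity outside that class. In the game, the followers remain LQ and unconstrained. A nonlinear reaction generally destroys the convexity of the leader's problem, and that case is not covered.

\appendix
\app
\emph{Proof of Theorem \ref{main}:}
For $u=(w,p)\in\cH^2$, put $\theta=(\cK w,p)$ and
\[
H_1(u)=w+N_1(\theta)=F_1(\theta),\qquad H_2(u)=-p-\cK N_2(\theta).
\]
The map $H$ is continuous on $\cH^2$. The equation $F(\theta)=f$ is equivalent to $H(u)=h:=(f_1,-\cK f_2)$, because the second component forces $p=\cK(f_2-N_2(\theta))\in\cV$. Since $\cK^*=-\cK$, we have $\cD=\ip{\Delta H_1}{\Delta p}+\ip{\Delta H_2}{\Delta w}$. Thus (C2) becomes
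\begin{equation}\label{key}
\delta\|\Delta w\|^2\le\ip{\Delta H_1}{\Delta p}+\ip{\Delta H_2}{\Delta w}+\kappa\|\Delta H_1\|^2.
\end{equation}
This gives the uniqueness of $\theta_1$. Necessity in (i) is clear. In Steps 1--3 we assume that $H_1$ is onto and construct a solution.

\textbf{Step 1. Regularization.}
Let $0<\eps\le\min\{1,1/(4\kappa)\}$ and $\lambda\ge0$. Set
\[
H^{\eps,\lambda}(u)=(H_1(u)+\eps p,\ H_2(u)+\lambda w).
\]
Since $\kappa\|\Delta H_1\|^2\le2\kappa\|\Delta H_1^{\eps,\lambda}\|^2+\frac\eps2\|\Delta p\|^2$, inequality \eqref{key} yields
\[
\delta\|\Delta w\|^2+\frac\eps2\|\Delta p\|^2\le\|\Delta H^{\eps,\lambda}\|\|\Delta u\|+2\kappa\|\Delta H^{\eps,\lambda}\|^2.
\]
Hence $\|\Delta u\|\le K_\eps\|\Delta H^{\eps,\lambda}\|$, with $K_\eps$ independent of $\lambda$.

For $\lambda>\lambda_{\eps/2}\|\cK\|^2$, the map $u\mapsto(H_2^{\eps,\lambda},H_1^{\eps,\lambda})$ is strongly monotone by (C1). A continuous strongly monotone map of a Hilbert space into itself is onto \cite{Minty}. Suppose next that $H^{\eps,\lambda}$ is onto and that $|\lambda-\lambda'|\le1/(2K_\eps)$. For any $h$, the map
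\[
u\mapsto(H^{\eps,\lambda})^{-1}\big(h+(0,(\lambda-\lambda')w)\big)
\]
is a contraction, so $H^{\eps,\lambda'}$ is onto. Finitely many such steps reach $\lambda=0$. We obtain $u^\eps=(w^\eps,p^\eps)$ with
\[
H_1(u^\eps)=h_1-\eps p^\eps,\qquad H_2(u^\eps)=h_2.
\]

\textbf{Step 2. A bound on $p^\eps$.}
Fix $v\in\cH$ and choose $u'=(w',p')$ with $H_1(u')=h_1+v$. By \eqref{key},
\[
\delta\|w^\eps-w'\|^2\le-\ip{\eps p^\eps+v}{p^\eps-p'}+\ip{h_2-H_2(u')}{w^\eps-w'}+2\kappa\|v\|^2+\frac\eps2\|p^\eps\|^2.
\]
Young's inequality gives
\[
\ip v{p^\eps}\le\ip v{p'}+2\kappa\|v\|^2+\frac12\|p'\|^2+\frac1{4\delta}\|h_2-H_2(u')\|^2.
\]
The right-hand side does not depend on $\eps$. Since $v$ is arbitrary, the uniform boundedness principle gives $\sup_\eps\|p^\eps\|<\infty$.

\textbf{Step 3. Convergence.}
Put $q^\eps=(1-\kappa\eps)p^\eps$ and $r_\eps=\eps/(1-\kappa\eps)$. For $\eps>\eps'$, \eqref{key} reads
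\begin{align*}
\delta\|w^\eps-w^{\eps'}\|^2&\le-\ip{r_\eps q^\eps-r_{\eps'}q^{\eps'}}{q^\eps-q^{\eps'}}\\
&=-\frac{r_\eps+r_{\eps'}}2\|q^\eps-q^{\eps'}\|^2+\frac{r_\eps-r_{\eps'}}2\big(\|q^{\eps'}\|^2-\|q^\eps\|^2\big).
\end{align*}
As in \cite{CP}, it follows that $\|q^\eps\|$ is nondecreasing as $\eps\downarrow0$, and that
\[
\|q^\eps-q^{\eps'}\|^2\le\|q^{\eps'}\|^2-\|q^\eps\|^2.
\]
By Step 2, $q^\eps$ is Cauchy as $\eps\downarrow0$. The same is then true of $p^\eps$ and $w^\eps$. By continuity the limit solves $H(u)=h$, which proves (i).

\textbf{Step 4. An estimate for $\Delta p$.}
Assume (C3). Then $H_1$ is onto. Fix $u'$, and for $s>0$ let
\[
\omega(s)=\sup_{\|k\|\le K_0s}\|H_2(u'+k)-H_2(u')\|.
\]
By continuity, $\omega(s)\to0$ as $s\downarrow0$. Take any $u$, put $a=\|H(u)-H(u')\|$, and let $s\ge2a$.

If $\Delta p\ne0$, put $e=\Delta p/\|\Delta p\|$. By (C3) there is $k=(k_1,k_2)$ with $\|k\|\le K_0s$ and $H_1(u'+k)=H_1(u')+se$. Apply \eqref{key} to $u$ and $u'+k$:
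\begin{align*}
0&\le\ip{\Delta H_1-se}{\Delta p-k_2}+\ip{H_2(u)-H_2(u'+k)}{\Delta w-k_1}+\kappa\|\Delta H_1-se\|^2\\
&\le(a-s)\|\Delta p\|+(a+s)K_0s+(a+\omega(s))(\|\Delta w\|+K_0s)+\kappa(a+s)^2.
\end{align*}
Therefore
\begin{equation}\label{dp}
\|\Delta p\|\le(3K_0+5\kappa)s+2(a+\omega(s))\big(K_0+\|\Delta w\|/s\big).
\end{equation}
This also holds when $\Delta p=0$. In addition, \eqref{key} gives
\begin{equation}\label{dw}
\delta\|\Delta w\|^2\le a(\|\Delta w\|+\|\Delta p\|)+\kappa a^2.
\end{equation}

\textbf{Step 5. Uniqueness and stability.}
If $a=0$, then $\Delta w=0$. Letting $s\downarrow0$ in \eqref{dp} gives $\Delta p=0$.

Now let $u$ vary so that $a\to0$, and fix $s$ with $\omega(s)<\infty$. By \eqref{dp}, eventually $\|\Delta p\|\le K_s(1+\|\Delta w\|)$. Then \eqref{dw} gives $\Delta w\to0$. Using \eqref{dp} again,
\[
\limsup\|\Delta p\|\le(3K_0+5\kappa)s+2K_0\omega(s).
\]
The right-hand side tends to zero with $s$, so $H^{-1}$ is continuous. The identity $\partial\theta_2=f_2-N_2(\theta)$ gives continuity of $\theta_2$ in $\cV$. This proves (ii).

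If $N_2$ is Lipschitz, then $\omega(s)\le Ks$ uniformly in $u'$. Taking $s=2a$ in \eqref{dp} gives $\|\Delta p\|\le K(a+\|\Delta w\|)$. By \eqref{dw}, $\|\Delta u\|\le Ka$. The identity for $\partial\theta_2$ completes (iii).

\textbf{Step 6. Data in $\cH_*$.}
Let $N$ be Lipschitz. The map $G(w)=w+N(\cK w)$, with $\cK$ acting on both components, is Lipschitz on $\cH_*^2$. For $w,w'\in\cH^2$ and $\rho=G(w)-G(w')$,
\[
\|G(w'+\rho)-G(w)\|=\|N(\cK w'+\cK\rho)-N(\cK w')\|\le K\|\rho\|_*.
\]
Part (iii) gives $\|w-w'-\rho\|\le K\|\rho\|_*$, and so $\|\Delta w\|_*\le K\|\Delta G\|_*$. By density this holds on $\cH_*^2$. Thus $G$ is injective with closed range. The range contains the dense set $\cH^2$, so $G$ is onto. Finally use $\|\cK w\|_{\mathcal S}\le K\|w\|_*$. \done

\app
\emph{Proof of Theorem \ref{nec}:}
Inequality \eqref{two} implies (C1), so sufficiency follows from Theorem \ref{main}. Conversely, suppose that the system is well-posed. For $\theta_1,\theta_1',\theta_2'\in\cV$,
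\[
\|\Delta\theta_1\|_\cV\le K\big(\|F_1(\theta_1,\theta_2')-F_1(\theta')\|+\|N_2(\theta_1,\theta_2')-N_2(\theta')\|\big).
\]
By density this extends to $\theta_2'\in\cH$. For any $\theta_2\in\cH$, \eqref{two} bounds the right-hand side by $K(\|\Delta F_1\|+\cD^{1/2})$. This proves (C2).

Given $\theta\in\cV\times\cH$ and $v\ne0$, choose $\theta''=(\theta_1,\theta_2'')\in\cV^2$ with $\|\theta_2''-\theta_2\|\le\|v\|$. Set $\theta'=F^{-1}(F_1(\theta)+v,F_2(\theta''))$. Then $\|\theta'-\theta''\|_{\cV^2}\le K\|v\|$, which proves (C3).

For the last assertion, recall that a convex function $\phi$ with an $L$-Lipschitz gradient satisfies \cite[Theorem 18.15]{BC}
\[
\phi(a)-\phi(a')-\ip{\nabla\phi(a')}{a-a'}\ge\frac1{2L}\|\nabla\phi(a)-\nabla\phi(a')\|^2.
\]
Applying this to sections of $\mathbb H$ and $-\mathbb H$ gives
\begin{align*}
\mathbb H(\theta_1',\theta_2)-\mathbb H(\theta)+\ip{N_2(\theta)}{\Delta\theta_1}&\ge0,\\
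\mathbb H(\theta_1,\theta_2')-\mathbb H(\theta')-\ip{N_2(\theta')}{\Delta\theta_1}&\ge\tfrac1{2L}\|N_2(\theta_1,\theta_2')-N_2(\theta')\|^2,\\
\mathbb H(\theta)-\mathbb H(\theta_1,\theta_2')+\ip{N_1(\theta)}{\Delta\theta_2}&\ge\tfrac1{2L}\|N_1(\theta)-N_1(\theta_1,\theta_2')\|^2,\\
\mathbb H(\theta')-\mathbb H(\theta_1',\theta_2)-\ip{N_1(\theta')}{\Delta\theta_2}&\ge0.
\end{align*}
Their sum is \eqref{two}. \done

\app
\emph{Proof of Theorem \ref{one}:}
Condition (b) gives (C1). Condition (a) gives (C3) with $\theta_2'=\theta_2$. Finally,
\[
\|\Delta\theta_1\|_\cV\le K_1\|F_1(\theta_1,\theta_2')-F_1(\theta')\|\le K_1\big(\|\Delta F_1\|+(\cD/c)^{1/2}\big).
\]
Squaring gives (C2). \done

\medskip
We need a version of the known one-level theorem (see \cite{PW,Yu}), and include a proof. Split $\theta\in\cH$ into $\theta^f=(x_T,x)$ and $\theta^b=(y_0,y,z)$. For a single FBSDE with operator $N^0=(-\Psi,\Phi,-g,-b,-\sigma)$, write $N^f=(\Psi,b,\sigma)$ and $N^b=(\Phi,g)$.

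\begin{Lemma}\label{single}
Let $N^0:\cH\to\cH$ come from uniformly Lipschitz coefficients. Suppose that, for some $c>0$, one of the inequalities
\begin{align*}
\ip{\Delta N^0}{\Delta\theta}&\ge c\|N^f(\theta)-N^f(\theta^f,\theta'^b)\|^2,\\
\ip{\Delta N^0}{\Delta\theta}&\ge c\|N^b(\theta)-N^b(\theta'^f,\theta^b)\|^2
\end{align*}
holds for all $\theta,\theta'\in\cH$. Then $\partial+N^0:\cV\to\cH$ is bijective. Its inverse has a Lipschitz constant depending only on $T$, $c$ and the Lipschitz constant of the coefficients.
\end{Lemma}
\emph{Proof:}
For $\theta,\theta'\in\cV$, put $a=\|\partial\Delta\theta+\Delta N^0\|$. Skew-symmetry gives $\ip{\Delta N^0}{\Delta\theta}\le a\|\Delta\theta\|$.

In the first case, freeze the backward argument at $\theta'^b$. Then $x$ and $x'$ solve the same Lipschitz SDE, up to a perturbation of norm at most $a+(a\|\Delta\theta\|/c)^{1/2}$. The standard SDE estimate, followed by the standard BSDE estimate, gives $\|\Delta\theta\|^2\le K(a^2+a\|\Delta\theta\|)$. Both estimates apply because $\E|\widehat h|^2\le\E|h|^2$. In the second case use them in the opposite order. Hence $\|\Delta\theta\|\le K'a$ for a constant $K'$, and then $\|\Delta\theta\|_\cV\le Ka$.

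For $\tau>0$, the operator $(I+\tau\partial)^{-1}=\cK(\tau I+\cK)^{-1}$ is nonexpansive. For $\eps>0$, the map $N^0+\eps I$ is Lipschitz and strongly monotone. Consequently
\[
\theta\mapsto(I+\tau\partial)^{-1}\big(\theta-\tau(N^0(\theta)+\eps\theta-f)\big)
\]
is a contraction for small $\tau$, and $\partial+N^0+\eps I$ is onto. If $\eps<1/(2K')$, its inverse is $2K'$-Lipschitz on $\cH$. Then $\theta\mapsto(\partial+N^0+\eps I)^{-1}(f+\eps\theta)$ is a contraction. Its fixed point solves $\partial\theta+N^0(\theta)=f$. \done

\medskip
\emph{Proof of Corollary \ref{source}:}
Equation numbers in this proof refer to \cite{HLXZ}. Freeze $\theta_2$, and integrate (2.4) and the case $j=1$ of (2.2). If $\mu_1>0$ in their notation, we obtain the first inequality of Lemma \ref{single}. If $\nu_1>0$, we obtain the second. The constants do not depend on $\theta_2$, so (a) holds. The integrated forms of (2.3) and (2.6) give (b). Theorem \ref{one} and Theorem \ref{main}(ii) now yield existence and uniqueness, using only continuity of $N_2$.

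In the Lipschitz case, free terms in $\cH_*$ can be moved into $f$, since these conditions involve only increments. Then Theorem \ref{main}(iv) applies. If $\theta'$ solves the system with coefficients $N'$, then $F(\theta')=N(\theta')-N'(\theta')$. Part (iv) therefore also gives the stability estimate. \done

\medskip
\emph{Proof of Corollary \ref{levels}:}
Suppose that the first $l$ equations are well-posed, uniformly in the other unknowns. Freeze $\theta_j$ for $j>2l$. Apply Theorem \ref{one} and Theorem \ref{main}(iii), in dimension $ln$, to the blocks $(\theta_1,\dots,\theta_l)$ and $(\theta_{2l},\dots,\theta_{l+1})$. The resulting constant does not depend on the frozen unknowns, so induction finishes the proof. \done

\app
\emph{Proof of Lemma \ref{foll}:}
The operator $\cT_0=\partial+\cA+\cQ_F$ has a bounded inverse: solve its forward equation first and its backward equation second. Let $\zeta=\cT_0^{-1}(f_0+\cB_Lu_L+\cB_Fu_F)$. Its forward component solves \eqref{state}.

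For a variation $v$ of $u_F$, put $\eta=(\partial+\cA)^{-1}\cB_Fv$. This has the state variation as its forward component, and its backward component is zero. Hence $\ip{\cT_0\zeta}\eta=0$. By skew-symmetry, $\ip{\cQ_F\zeta}\eta=\ip{\cB_F^*\zeta}v$. The gradient of $J_F$ is therefore $R_Fu_F+\cB_F^*\zeta$. Under (S1), saddle points are exactly its zeros, which proves the first assertion.

The Hessian of $J_F$ is the self-adjoint operator $\mathcal R=R_F+\cB_F^*\cT_0^{-1}\cB_F$. In case (I), $\ip{\mathcal Rv}{(v_1,-v_2)}\ge c\|v\|^2$. By the Lax--Milgram theorem, $\mathcal R$ is invertible with $\|\mathcal R^{-1}\|\le1/c$. The equation $\cT\zeta=f$ is equivalent to
\[
\zeta=\cT_0^{-1}(f+\cB_Fv),\qquad \mathcal Rv=-\cB_F^*\cT_0^{-1}f,
\]
so it is uniquely solvable. In case (II), $\ip{(\cA+\cP)\zeta}\zeta\ge\ip{\cQ_F\zeta}\zeta\ge c\|\cQ_F\zeta\|^2$, and the second case of Lemma \ref{single} applies. \done

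\medskip
\emph{Proof of Lemma \ref{check}:}
If $\cT$ is bijective, then $\|\zeta\|_\cV\le K\|u\|$ on $\ker\cE$. This gives the first assertion.

Under (III), $\cE(\zeta,\Xi R_F^{-1}\cB_F^*\zeta)=\cT_0\zeta$, so $\cE$ is onto. The operator $\cT-\cQ_F$ has a bounded inverse, obtained by solving the backward equation first. Also $\cQ_L\ge0$. Thus, on $\ker\cE$,
\[
\|\zeta\|_\cV^2+\|u\|^2\le K(\|u\|^2+\|\cQ_F\zeta\|^2)\le K\Upsilon(\zeta,u).
\]
This is (S3). \done

\medskip
\emph{Proof of Theorem \ref{game}:}
The definition of $\Pi$ gives
\begin{equation}\label{vi}
(R_L\Pi(v)+v)^\top(u-\Pi(v))\ge0,\qquad u\in U.
\end{equation}
Hence $-\Delta v^\top\Delta\Pi\ge\Delta\Pi^\top R_L\Delta\Pi$, and $\Pi$ is Lipschitz. In $\cD$ the terms containing $\cA$ and $\cP$ cancel, and $\nabla\ell$ is monotone. With $u=\Pi(\cB_L^*\theta_2)$, we obtain
\[
\cD\ge\Upsilon(\Delta\theta_1,\Delta u),\qquad\Delta F_1=\cE(\Delta\theta_1,\Delta u).
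\]
The first inequality holds on all of $\cH^2$ and gives $\cD\ge-\|\cQ_L\|\|\Delta\theta_1\|^2$. So (C1) holds.

By (S2), $\cE$ has a bounded right inverse. Every $(\zeta,u)$ is thus the sum of an element of $\ker\cE$ and a term of norm at most $K\|\cE(\zeta,u)\|$. Assumption (S3) and Young's inequality give, for some $\kappa>0$,
\[
\Upsilon(\zeta,u)\ge\frac{\delta_0}4(\|\zeta\|_\cV^2+\|u\|^2)-\kappa\|\cE(\zeta,u)\|^2.
\]
This proves (C2).

If $\cT$ is bijective, (C3) holds with $\theta_2'=\theta_2$. Otherwise $U=\R^{m_0}$ and $F_1=\cT\theta_1+\Sigma\theta_2-f_0$, where $\Sigma=\cB_LR_L^{-1}\cB_L^*$. Let $\cT^\star$ be the Hilbert adjoint of $\cT:\cV\to\cH$. Surjectivity of $\cE$ means that
\[
\|\eta\|\le K(\|\cT^\star\eta\|_\cV+\|\cB_L^*\eta\|),\qquad\eta\in\cH.
\]
Since $\|\cB_L^*\eta\|^2\le K\|\Sigma\eta\|\|\eta\|$, the same estimate holds with $\Sigma$ in place of $\cB_L^*$. Thus $F_1$ is onto, and the open mapping theorem gives (C3). Unique solvability follows from Theorem \ref{main}(ii).

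Now assume (S1). By Lemma \ref{foll}, the pairs available to the leader correspond to pairs $(\zeta,u)$ with $\cE(\zeta,u)=f_0$ and $u$ taking values in $U$. Their cost is $\frac12\Upsilon(\zeta,u)+\ell(\zeta)$. The second equation of \eqref{ham}, skew-symmetry and \eqref{vi} give
\begin{align*}
\ip{\cQ_L\theta_1+\nabla\ell(\theta_1)}{\zeta-\theta_1}&=\ip{\theta_2}{\cT(\zeta-\theta_1)}\\
&=\ip{\cB_L^*\theta_2}{u-u_L^*}\ge-\ip{R_Lu_L^*}{u-u_L^*}.
\end{align*}
By convexity of $\ell$, the cost of $(\zeta,u)$ exceeds that of $(\theta_1,u_L^*)$ by at least $\frac12\Upsilon(\zeta-\theta_1,u-u_L^*)$. By (S3), this is positive unless the two pairs coincide.

For the converse, the linear part of $F$ is a bounded bijection, so its inverse is bounded. In particular $\cE$ is onto. The estimate for the inverse at $(\zeta,0)$ is $\|\zeta\|_\cV\le K(\|\cT\zeta\|+\|\cQ_L\zeta\|)$. On $\ker\cE$ this gives (S3), because $\|\cQ_L\zeta\|^2\le K\ip{\cQ_L\zeta}\zeta$. \done

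\app
The following lemma is essentially contained in \cite{CSS}. We prove the form that we use.

\begin{Lemma}\label{lift}
For each law $\mu$ on $\R^{2n}$ with finite second moment, let $l_\mu\in L^2(\mu;\R^{2n})$. Suppose that
\[
\int|l_\mu(a)-l_\nu(a')|^2d\gamma\le L^2\int|a-a'|^2d\gamma
\]
for all $\mu,\nu$ and every coupling $\gamma$ of them. Then each $l_\mu$ has an $L$-Lipschitz version on $\operatorname{supp}\mu$. With these versions, $(a,\mu)\mapsto l_\mu(a)$ is continuous on $\mathbb X$.
\end{Lemma}
\emph{Proof:}
Restrict $\mu\otimes\mu$ to the symmetric set $\{|l_\mu(a)-l_\mu(a')|>L|a-a'|\}$. Both marginals of the restriction equal some $\mu_0\le\mu$. Adding $\mu-\mu_0$ on the diagonal gives a coupling of $\mu$ with itself. The hypothesis then shows that the set is null.

For $a\in\operatorname{supp}\mu$, let $l^r(a)$ be the $\mu$-average of $l_\mu$ over the ball of radius $r$ about $a$. Then $|l^r(a)-l^{r'}(a')|\le L(|a-a'|+r+r')$, and $|l^r-l_\mu|\le Lr$ $\mu$-a.e. The limit as $r\downarrow0$ is the required version.

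Let $(a_k,\mu_k)\to(a,\mu)$, and let $(s,s')$ be distributed according to an optimal coupling of $\mu_k$ and $\mu$. Average the inequality
\[
|l_{\mu_k}(a_k)-l_\mu(a)|\le L|a_k-s|+|l_{\mu_k}(s)-l_\mu(s')|+L|s'-a|
\]
over $\{|s'-a|<r\}$. This event has a positive probability independent of $k$, so the upper limit of the left-hand side is at most $2Lr$. Let $r\downarrow0$. \done

\medskip
\emph{Proof of Theorem \ref{feedback}:}

\textbf{Step 1. Restarting the system.}
The preceding proofs apply unchanged on $[t,T]$, with the first factor of $\cH$ replaced by the square-integrable initial random vectors. They also apply in any subfiltration to which the coefficients are adapted, provided that it has the $(W,M)$ representation property and is preserved by $h\mapsto\widehat h$. Conditions (II) and $\cQ_L\ge0$ pass to these settings by restriction. So does (I), by extending controls by zero on $[0,t)$. All constants are uniform in $t$.

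Fix $t\in(0,T)$. For $\xi\in L^2_{\cF_t}(\Omega;\R^{2n})$, system \eqref{ham} on $[t,T]$ with $X(t)=\xi$ has a unique solution. Let $\mathcal L\xi$ denote any one of
\begin{equation}\label{L}
Y^{t,\xi}(t),\qquad k\,\E\Big[\int_t^{(t+1/k)\wedge T}Z^{t,\xi}(s)ds\,\Big|\,\cF_t\Big]\quad(k\ge1).
\end{equation}
By Theorem \ref{main}(iii), $\mathcal L$ is Lipschitz in $L^2$. For the first choice the constant is uniform in $t$. For $O\in\cF_t^\alpha$, multiplication by $\mathbf 1_O$ commutes with conditional means after time $t$. Uniqueness therefore gives
\begin{equation}\label{local}
\mathcal L(\mathbf 1_O\xi+\mathbf 1_{O^c}\xi')=\mathbf 1_O\mathcal L\xi+\mathbf 1_{O^c}\mathcal L\xi'.
\end{equation}

\textbf{Step 2. Initial values independent of the chain.}
Let $\xi$ be $\cF_t^W$-measurable, with law $\mu$. Consider the augmented filtration generated by $\xi$ and $(\alpha_r,W(r)-W(t))_{t\le r\le s}$. It has the representation property. Since $(\xi,W)$ is independent of $\alpha$, it is preserved by $h\mapsto\widehat h$. The solution in this filtration also solves the system in $\mathbb F$, so the two solutions coincide.

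The joint law of the generating variables depends on $\xi$ only through $\mu$. By uniqueness, the solution is a functional of these variables that is determined by $\mu$. The Markov property now gives $\mathcal L\xi=l_{\alpha_t,\mu}(\xi)$ for suitable functions $l_{i,\mu}$.

Let $\mathbb P(\alpha_t=i)>0$. Apply the Lipschitz bound and \eqref{local} with $O=\{\alpha_t=i\}$, and divide by $\mathbb P(O)$. Every coupling can be realized on the atomless $\sigma$-field $\cF_t^W$. Thus the family $l_{i,\mu}$ satisfies Lemma \ref{lift}, with the Lipschitz constant of $\mathcal L$. For the remaining $i$ put $l_{i,\mu}=0$.

\textbf{Step 3. General initial values.}
Let $\mu^\xi$ be the conditional law of $\xi$ given $\cF_t^\alpha$. By \eqref{local}, the identity
\begin{equation}\label{rep}
\mathcal L\xi=l_{\alpha_t,\mu^\xi}(\xi)
\end{equation}
holds for finite sums $\xi=\sum_j\mathbf 1_{O_j}\xi_j$, where $(O_j)$ is an $\cF_t^\alpha$-measurable partition and each $\xi_j$ is $\cF_t^W$-measurable. Such sums are dense in $L^2_{\cF_t}$. Moreover $\E\mathcal W_2^2(\mu^\xi,\mu^{\xi'})\le\E|\xi-\xi'|^2$, and $\xi\in\operatorname{supp}\mu^\xi$ a.s. Passing to an almost surely convergent subsequence and using continuity on $\mathbb X$ extends \eqref{rep} to every $\xi$.

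By uniqueness, the solution started from $\xi=X(t)$ is the restriction of the original solution. The first choice in \eqref{L} therefore gives $\mathcal Y$.

For a.e.\ $t$, the averages $k\int_t^{(t+1/k)\wedge T}Z(s)ds$ converge to $Z(t)$ a.s. They are dominated by a multiple of the Hardy--Littlewood maximal function of $Z$ at $t$, which is square integrable for a.e.\ $t$. Their conditional expectations thus converge a.s.\ as well. Define $\mathcal Z$ as the limit in $k$ of the corresponding functions in \eqref{rep} where this limit exists, and as zero elsewhere. This proves \eqref{field}. The construction does not involve $x_0$. \done

\end{document}
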